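\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\CX}{C_{\mathcal{X}}}
\newcommand{\Qb}{\overline{Q}}
\newcommand{\hl}{\widehat{\ell}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Short Proof of the Best-of-Both-Worlds Regret Bound\\ for Linear Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

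\begin{abstract}
This study gives a short, self-contained proof of the regret bound of \citet{KI23} for {\tt BoBW-RealFTRL}. This algorithm for $K$-armed linear contextual bandits has polylogarithmic regret on stochastic losses and nearly $\sqrt{T}$ regret on adversarial losses. The proof uses two lemmas, both proved here. One controls Matrix Geometric Resampling: a product of i.i.d.\ symmetric matrices has the same law as its transpose, and this makes the second moment of the estimator telescope. The other is the Gibbs variational formula, which replaces the Bregman decomposition, the stability lemma and the entropy lemma of the original analysis. We obtain an inequality with explicit constants, from which the adversarial, stochastic and corrupted guarantees all follow.
\end{abstract}

\section{Introduction}
This study concerns regret minimization in $K$-armed linear contextual bandits. A decision-maker sees an i.i.d.\ context in $\mathbb{R}^d$, picks an arm, and observes a loss whose mean is linear in the context. A best-of-both-worlds (BoBW) algorithm \citep{BS12} must do well whether the linear coefficients are fixed or adversarial, without being told which.

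\citet{KI23} designed such an algorithm, {\tt BoBW-RealFTRL}, by combining Follow-the-Regularized-Leader (FTRL) with Matrix Geometric Resampling (MGR). Their main theorem (Theorem~4.1 there) bounds its regret over $T$ rounds by
\begin{equation}\label{eq:KI}
\begin{gathered}
R_T=O\left(\Big(\frac{J}{\beta_1}+\beta_1\sqrt{\log K}\Big)\sqrt{\log(KT)}\,\max\big\{\Qb^{1/2},1\big\}\right),\\
J:=K\log T\,\Big(\frac{\log T}{\delta\lambda_{\min}\log K}+d\Big).
\end{gathered}
\end{equation}
Here $\Qb$ is the expected number of rounds in which the algorithm disagrees with the optimal policy, $\lambda_{\min}$ is the least eigenvalue of the context covariance, and $\beta_1,\delta$ are parameters. Their BoBW guarantees come from \eqref{eq:KI} at a tuned value $\beta_1=\beta^\star$ of order $\sqrt J$.

\subsection{Main Contribution}
Sections~\ref{sec:prob} and~\ref{sec:alg} recall the setting and the algorithm. Section~\ref{sec:regret} proves the bound for that algorithm, including the resampling step. The original proof passes through five lemmas and three quoted propositions. Ours has two lemmas and relies on no result from the bandit literature. Table~\ref{tab} compares them.

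The hardest ingredient of the original proof is the second moment of the MGR estimator. It is quoted from \citet[Lemma~6]{NO20}, who call its proof ``rather tedious'' and defer it to an appendix. The difficulty is that the estimator is a sum of products $V_j$ of non-commuting random matrices. Expanding its square leads to $V_jV_j^\top$, whereas the decrease of $\|V_j\|_{\mathrm F}^2$ in one step is governed by $V_j^\top V_j$. These two matrices have the same law, so the whole sum telescopes to at most $2\|I\|_{\mathrm F}^2=2d$.

The Gibbs formula handles both the FTRL step and the comparison of entropy with $\Qb$. It gives an entropy bound that is linear in the arm probabilities, so we can sum it and take expectations without distinguishing cases.

Our explicit inequality holds for every $\beta_1\ge1/2$. It yields \eqref{eq:KI} at $\beta^\star$, and at every $\beta_1$ for which the original exploration rates lie in $[0,1]$. For smaller $\beta_1$ it yields \eqref{eq:KI} with $\sqrt{\log K}$ in place of $\log K$ in $J$. This change cannot be avoided in general: Appendix~\ref{app} shows that \eqref{eq:KI} is false, by a factor $\sqrt{\log K}$, at the untuned value of $\beta_1$ displayed in Section~3 of \citet{KI23}. Their BoBW rates do not use that value.

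\subsection{Related Work}
MGR is due to \citet{NO20} and extends the geometric resampling of \citet{NB13}. We take from \citet{NO20} the ghost sample $X_0$, the range and bias calculations, and the expansion of the second moment into a double sum with geometric cross terms. MGR is also analyzed by \citet{Z23} and \citet[Theorem~12]{W26}. We claim no priority for the statement of Lemma~\ref{lem:mgr}, and we have not compared its proof with the proofs in these last two papers. Exchanging i.i.d.\ factors and telescoping a Frobenius norm are used for products of random projections by \citet{E22}.

The entropy-adaptive learning rate and the two sums in \eqref{eq:sums} come from \citet{ITH22}. The potential argument for exponential weights with a varying rate is standard \citep{CL06,dR14}. For versions that keep the entropy term, see \citet{A20} and \citet{SI26}. Our entropy bound is a linear form of Fano's inequality. The self-bounding argument is that of \citet{WL18} and \citet{ZS21}.

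The closest other proof is that of \citet{K24}, who independently analyzed a nearly identical algorithm by the same overall route as \citet{KI23}. \citet{L26} carry that route over to combinatorial semi-bandits. \citet{KI25} improve the dependence on $T$, but they assume that the inverse covariance matrices are computed exactly, so their analysis does not cover MGR.

\begin{table}[t]
\caption{Comparison of the proofs.}\label{tab}
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Task & \citet{KI23} & This study\\
\hline
Moments of MGR & quoted from \citet{NO20} & proved in Lemma~\ref{lem:mgr}\\
Regret of FTRL & Bregman decomposition, quoted stability lemma & Gibbs formula\\
Entropy versus $\Qb$ & nonlinear entropy lemma, two cases & Gibbs formula\\
Learning rate & two sums & the same two sums\\
\hline
\end{tabular}
\end{table}

\section{Problem Setting}\label{sec:prob}
Let $K,T\ge2$, and let $\mathcal P$ be the set of probability vectors on $[K]=\{1,\dots,K\}$. A policy is a map $\pi:\mathcal X\to\mathcal P$ on the context space $\mathcal X\subset\mathbb R^d$, with entries $\pi(a\mid x)$.

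\paragraph{Procedure in a trial.}
Round $t$ begins with the environment fixing vectors $\theta_t(1),\dots,\theta_t(K)\in\mathbb R^d$, which may depend on the past. Let $\F_{t-1}$ contain these vectors and all earlier randomness, and write $\E_t=\E[\,\cdot\mid\F_{t-1}]$. The decision-maker holds an $\F_{t-1}$-measurable policy $\pi_t$. It sees $X_t$, draws $A_t\sim\pi_t(X_t)$, and observes the loss $\ell_t(A_t,X_t)$.

\begin{assumption}[Contextual distribution]\label{as:1}
Each $X_t$ is independent of $\F_{t-1}$ and has a known law $\mathcal D$. The matrix $\E[X_tX_t^\top]$ has least eigenvalue $\lambda_{\min}>0$.
\end{assumption}

\subsection{Linear Contextual Bandits}
\begin{assumption}[Bounded linear models]\label{as:2}
We have $\ell_t(a,X_t)=\langle X_t,\theta_t(a)\rangle+\varepsilon_t(a)$, where $\E_t[\varepsilon_t(a)\mid X_t,A_t]=0$. Moreover, $\|x\|_2\le\CX$ on $\mathcal X$, $\|\theta_t(a)\|_2\le C_\Theta$ and $|\varepsilon_t(a)|\le C_{\mathcal E}$.
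\end{assumption}
The centering of the noise is implicit in \citet{KI23}, who use it in their formula for the regret. Fix $C_\ell\ge\CX C_\Theta+C_{\mathcal E}$. As in their paper, $O(\cdot)$ treats $\CX$ and $C_\ell$ as constants.

\subsection{Regret}
The regret is $R_T=\max_{\rho:\mathcal X\to[K]}\E\sum_{t=1}^T\{\ell_t(A_t,X_t)-\ell_t(\rho(X_t),X_t)\}$. Let $X_0\sim\mathcal D$ be independent of everything else. Given $\F_{t-1}$, the variables $X_t$ and $X_0$ have the same law. The maximum is therefore attained at $a^*(x)\in\argmin_a\sum_t\langle x,\E\theta_t(a)\rangle$. Let $\pi^*(x)$ be the point mass at $a^*(x)$, and put $\mu_t(a,x)=\langle x,\theta_t(a)\rangle$. We omit the argument $a$ to denote a vector indexed by arms. Then
\begin{equation}\label{eq:regret}
R_T=\E\sum_{t=1}^T\big\langle\mu_t(X_0),\pi_t(X_0)-\pi^*(X_0)\big\rangle .
\end{equation}
We also define $\Qb=\E\sum_{t=1}^T\{1-\pi_t(a^*(X_0)\mid X_0)\}$.

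\subsection{Linear Contextual Adversarial Regime with a Self-Bounding Constraint}
\begin{definition}\label{def:sb}
For $\Delta_*>0$ and $C\ge0$, the $(\Delta_*,C,T)$ self-bounding constraint is the inequality $R_T\ge\Delta_*\Qb-C$.
\end{definition}
For example, suppose that $\theta_t$ is fixed and that, in every context, the best arm beats all others by at least $\Delta_*$. Then \eqref{eq:regret} gives the constraint with $C=0$.

\section{Algorithm}\label{sec:alg}
We recall {\tt BoBW-RealFTRL}. Its parameters are $\beta_1\ge1/2$ and $0<\delta\le\CX^{-2}$. \citet{KI23} take $\delta=1/(2C_\ell\CX)$ and tune $\beta_1$ to $\beta^\star:=C_\ell\CX\sqrt J$.

\paragraph{Loss estimator.}
In round $t$, simulate $M_t$ fresh independent pairs $X(k)\sim\mathcal D$, $A(k)\sim\pi_t(X(k))$. With $W_{k,a}=\mathbf 1[A(k)=a]X(k)X(k)^\top$, set
\[
\widehat\Sigma^\dagger_{t,a}=\delta\sum_{k=0}^{M_t}(I-\delta W_{1,a})\cdots(I-\delta W_{k,a}),\qquad
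\hl_t(a,x)=x^\top\widehat\Sigma^\dagger_{t,a}X_t\,\mathbf 1[A_t=a]\,\ell_t(a,X_t).
\]
The empty product is $I$. Write $L_t(x)=\sum_{s\le t}\hl_s(x)$, with $L_0=0$.

\paragraph{Policy.}
Let $H(q)=-\sum_aq(a)\log q(a)$. The algorithm uses
\[
q_t(x)=\argmax_{q\in\mathcal P}\big\{\beta_tH(q)-\langle L_{t-1}(x),q\rangle\big\},\qquad
\pi_t(a\mid x)=(1-\gamma_t)q_t(a\mid x)+\frac{\gamma_t}{K}.
\]
Starting from $\beta_0=0$ and $Z_0=1$, the schedule is
\begin{gather*}
\beta_t=\beta_{t-1}+\frac{\beta_1}{Z_{t-1}},\qquad
Z_t=\Big(1+\sum_{s=1}^t\frac{H(q_s(X_s))}{\log K}\Big)^{1/2},\qquad
M_t=\lceil2\beta_t\rceil-1,\\
\gamma_t=\min\Big\{\frac23,\frac{G}{\beta_t}\Big\},\qquad G=\frac{K\log T}{2\delta\lambda_{\min}}.
\end{gather*}
Thus $\beta_t$, $\gamma_t$, $M_t$ and the map $q_t$ are $\F_{t-1}$-measurable, and $q_t\le3\pi_t$ entrywise. Since $\pi_1$ is uniform, $\Qb\ge1/2$.

\begin{remark}[Conventions]
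\citet{KI23} write $M_t=2\beta_t-1$ and $\gamma_t=G/\beta_t$. We round the first and cap the second so that the algorithm is always defined. If their rates all lie in $[0,1]$, that is, if $\beta_1\ge G$, the cap changes no policy. Indeed, $\pi_1$ is uniform for any $\gamma_1$, and $\beta_t\ge(1+2^{-1/2})\beta_1>3G/2$ for $t\ge2$.

Their analysis also needs our two parameter restrictions. The first is the condition $2\beta_1-1\ge0$. The second is weaker than the hypothesis $\delta\le1/(2\CX^2)$ of the lemma they quote. Their $\delta$ and $\beta^\star$ satisfy both once the upper bounds are chosen with $C_\ell\ge\CX\ge1$.
\end{remark}

\section{Regret Analysis}\label{sec:regret}
Put $\kappa=\exp(4\delta\CX^2C_\ell)$, which is at most the constant $e^{4C_\ell}$, and $B=5C_\ell G+3\kappa C_\ell^2Kd$. The following theorem is proved in Sections~\ref{sec:prelim} and~\ref{sec:proof}.

\begin{theorem}[General regret bounds]\label{thm}
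Under Assumptions~\ref{as:1} and~\ref{as:2}, {\tt BoBW-RealFTRL} satisfies
\begin{equation}\label{eq:main}
R_T\le2C_\ell+\left(\frac{B\log(eT)}{\beta_1\sqrt{\log K}}+3\beta_1\sqrt{\log K}\right)\sqrt{6\log(KT)\,\Qb}.
\end{equation}
In particular, \eqref{eq:KI} holds whenever $\beta_1\ge G$ or $\beta_1\ge\beta^\star$.
\end{theorem}

The BoBW guarantees are stated in terms of
\[
D=J\log K\,\log(KT)=K\log T\,\Big(\frac{\log T}{\delta\lambda_{\min}}+d\log K\Big)\log(KT).
\]

\begin{corollary}[Regret bounds in each regime]
Let $\beta_1=\beta^\star$. Then $R_T=O(\sqrt{DT})$ in every environment. Under the constraint of Definition~\ref{def:sb}, we also have
\[
R_T=O\left(\frac{D}{\Delta_*}+\sqrt{\frac{CD}{\Delta_*}}\right).
\]
\end{corollary}
\begin{proof}
We may assume $R_T>0$. Since $\Qb\ge1/2$, the bound \eqref{eq:KI} at $\beta^\star$ gives $R_T^2\le cD\Qb$ for a constant $c$. For the first claim, use $\Qb\le T$. For the second, use $\Qb\le(R_T+C)/\Delta_*$ and solve the quadratic inequality to get $R_T\le cD/\Delta_*+\sqrt{cCD/\Delta_*}$.
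\end{proof}

The second bound is Corollary~4.3 of \citet{KI23}. The first implies their Corollary~4.2, whose tuned bound is $O(\sqrt{\log(KT)DT})$.

\subsection{Preliminaries for the Proof of Theorem~\ref{thm}}\label{sec:prelim}
For $\beta\ge0$ and $L\in\mathbb R^K$, let $F(\beta,L)=\max_{q\in\mathcal P}\{\beta H(q)-\langle L,q\rangle\}$.

\begin{lemma}[Gibbs formula]\label{lem:gibbs}
If $\beta>0$, then $F(\beta,L)=\beta\log\sum_ae^{-L(a)/\beta}$, and the unique maximizer is $p(a)\propto e^{-L(a)/\beta}$.
\end{lemma}
\begin{proof}
The objective equals $\beta\log\sum_ae^{-L(a)/\beta}-\beta\,\mathrm{KL}(q\,\|\,p)$.
\end{proof}

\begin{lemma}[Resampling]\label{lem:mgr}
Let $W_1,W_2,\dots$ be i.i.d.\ symmetric $d\times d$ matrices with mean $\Lambda$ and $0\preceq\delta W_k\preceq I$. Put $V_k=(I-\delta W_1)\cdots(I-\delta W_k)$ and $S=\delta\sum_{k=0}^MV_k$. Then
\[
\|S\|_{\mathrm{op}}\le\delta(M+1),\qquad
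\E[S]\Lambda=I-(I-\delta\Lambda)^{M+1},\qquad
\E\tr(\Lambda S\Lambda S^\top)\le2d.
\]
\end{lemma}
\begin{proof}
Each $V_k$ is a product of contractions, which gives the first claim. By independence and a geometric sum,
\begin{equation}\label{eq:geom}
\E\Big[\delta\sum_{k=j}^MV_k\Lambda\;\Big|\;W_1,\dots,W_j\Big]=V_j\big\{I-(I-\delta\Lambda)^{M+1-j}\big\}.
\end{equation}
The case $j=0$ is the second claim.

For the third, note that $\tr(\Lambda V_k\Lambda V_j^\top)$ is the Frobenius inner product of $\Lambda^{1/2}V_k\Lambda^{1/2}$ and $\Lambda^{1/2}V_j\Lambda^{1/2}$. Expand the square and count the diagonal terms twice. Then apply \eqref{eq:geom}, where the matrix in braces is $\preceq I$:
\[
\E\tr(\Lambda S\Lambda S^\top)\le2\delta^2\sum_{0\le j\le k\le M}\E\tr(\Lambda V_k\Lambda V_j^\top)\le2\delta\sum_{j=0}^M\E\tr(\Lambda V_jV_j^\top).
\]
Transposing $V_j$ reverses its i.i.d.\ factors, so $V_j^\top$ has the same law as $V_j$. Moreover, $W_{j+1}$ is independent of $V_j$, and $\delta W_{j+1}\preceq I-(I-\delta W_{j+1})^2$. Hence
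\[
\delta\,\E\tr(\Lambda V_jV_j^\top)=\delta\,\E\tr(\Lambda V_j^\top V_j)=\E\tr(\delta W_{j+1}V_j^\top V_j)\le\E\|V_j\|_{\mathrm F}^2-\E\|V_{j+1}\|_{\mathrm F}^2 .
\]
The sum over $j$ is at most $\|V_0\|_{\mathrm F}^2=d$.
\end{proof}

Taking the products in the opposite order transposes $S$ and changes none of the three quantities. Either order may therefore be used in the algorithm.

\subsection{Proof of Theorem~\ref{thm}}\label{sec:proof}
\paragraph{The loss estimates.}
Fix $t$ and $a$, and condition on $\F_{t-1}$. Lemma~\ref{lem:mgr} applies to $S=\widehat\Sigma^\dagger_{t,a}$, with
\[
\Lambda=\E_t[\pi_t(a\mid X_0)X_0X_0^\top]\succeq\frac{\gamma_t\lambda_{\min}}{K}I,\qquad 2\beta_t\le M_t+1\le4\beta_t .
\]
We have $\hl_t(a,x)=x^\top Sy$, where $y=\mathbf 1[A_t=a]\ell_t(a,X_t)X_t$. The vector $y$ is independent of $S$, with $\E_ty=\Lambda\theta_t(a)$ and $\E_t[yy^\top]\preceq C_\ell^2\Lambda$. For every $x\in\mathcal X$, the three claims of the lemma give in turn
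\begin{align}
|\hl_t(a,x)|&\le4\delta\CX^2C_\ell\,\beta_t=\beta_t\log\kappa,\label{eq:range}\\
\big|\E_t\hl_t(a,x)-\mu_t(a,x)\big|&\le C_\ell\,e^{-2\beta_t\gamma_t\delta\lambda_{\min}/K}\le C_\ell\big(1/T+3\gamma_t/2\big),\label{eq:bias}\\
\E_t\big[\pi_t(a\mid X_0)\hl_t(a,X_0)^2\big]&=\E_t\tr(\Lambda Syy^\top S^\top)\le2C_\ell^2d.\label{eq:var}
\end{align}
The exponential in \eqref{eq:bias} equals $1/T$ if $\gamma_t=G/\beta_t$. Otherwise it is at most $1=3\gamma_t/2$.

\paragraph{The potential.}
Fix a context $x$ and omit it from the notation. By Lemma~\ref{lem:gibbs},
\begin{align*}
F(\beta_t,L_t)&=\big\{\beta_tH(q_t)-\langle L_{t-1},q_t\rangle\big\}+\beta_t\log\sum_aq_t(a)e^{-\hl_t(a)/\beta_t}\\
&\le F(\beta_{t-1},L_{t-1})+(\beta_t-\beta_{t-1})H(q_t)-\langle\hl_t,q_t\rangle+\frac{\kappa}{2\beta_t}\sum_aq_t(a)\hl_t(a)^2 .
\end{align*}
The term in braces was bounded by the definition of $F$. For the other term we used $\log u\le u-1$, then \eqref{eq:range} together with $e^{-z}\le1-z+\kappa z^2/2$ for $|z|\le\log\kappa$. Sum over $t$. Since $F(0,0)=0$ and $F(\beta_T,L_T)\ge-\langle L_T,\pi^*\rangle$,
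\begin{equation}\label{eq:pot}
\sum_{t=1}^T\langle\hl_t,q_t-\pi^*\rangle\le\sum_{t=1}^T\Big\{(\beta_t-\beta_{t-1})H(q_t)+\frac{\kappa}{2\beta_t}\sum_aq_t(a)\hl_t(a)^2\Big\}.
\end{equation}

In round $t$ of \eqref{eq:regret}, replacing $\pi_t$ by $q_t$ costs at most $2C_\ell\gamma_t$. By \eqref{eq:bias}, then replacing $\mu_t$ by $\hl_t$ costs at most $2C_\ell/T+3C_\ell\gamma_t$ in expectation given $\F_{t-1}$ and $X_0$. Apply \eqref{eq:pot} at $x=X_0$, and use $q_t\le3\pi_t$, \eqref{eq:var} and $\gamma_t\le G/\beta_t$. This gives
\begin{equation}\label{eq:mid}
R_T\le2C_\ell+\E\sum_{t=1}^T\Big\{\frac{B}{\beta_t}+(\beta_t-\beta_{t-1})H(q_t(X_t))\Big\}.
\end{equation}
We could replace $X_0$ by $X_t$ because $\beta_t-\beta_{t-1}$ and $q_t$ are $\F_{t-1}$-measurable.

\paragraph{The learning rate.}
By definition, $Z_t^2-Z_{t-1}^2=H(q_t(X_t))/\log K\in[0,1]$. Hence $Z_{t-1}\le Z_t\le2Z_{t-1}$ and $\beta_t\ge\beta_1t/Z_T$. It follows that
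\begin{equation}\label{eq:sums}
\begin{aligned}
\sum_{t=1}^T\frac1{\beta_t}&\le\frac{\log(eT)}{\beta_1}Z_T,\\
\sum_{t=1}^T(\beta_t-\beta_{t-1})H(q_t(X_t))&=\beta_1\log K\sum_{t=1}^T\frac{Z_t^2-Z_{t-1}^2}{Z_{t-1}}\le3\beta_1Z_T\log K .
\end{aligned}
\end{equation}

\paragraph{The entropy.}
Apply Lemma~\ref{lem:gibbs} with $\beta=1$ and $L(a)=\log(KT)\,\mathbf 1[a\ne a^*(x)]$. Using $q_t\le3\pi_t$ again,
\[
H(q_t(x))\le\langle L,q_t(x)\rangle+\log\Big(1+\frac{K-1}{KT}\Big)\le3\log(KT)\big\{1-\pi_t(a^*(x)\mid x)\big\}+\frac1T .
\]
Sum over $t$ at $x=X_t$ and take expectations. Since $\Qb\ge1/2$ and $T\ge2$,
\[
(\E Z_T)^2\log K\le\E[Z_T^2]\log K\le\log K+1+3\log(KT)\,\Qb\le6\log(KT)\,\Qb .
\]
Together with \eqref{eq:mid} and \eqref{eq:sums}, this proves \eqref{eq:main}.

To deduce \eqref{eq:KI}, recall that $B=O(G+Kd)$. In the parenthesis of \eqref{eq:main}, the part $Kd$ contributes $O(J/\beta_1)$. The part $G$ contributes $O(\beta_1\sqrt{\log K})$ as soon as $G\log T=O(\beta_1^2\log K)$. This holds for $\beta_1\ge\beta^\star$ because $J\log K\ge2G\log T$. It holds for $\beta_1\ge G$ because $\delta\lambda_{\min}\le1$ implies $G\ge\log T$. The additive constant is absorbed since $\beta_1\ge1/2$. \qed

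\section{Conclusion}
We derived the regret bounds of {\tt BoBW-RealFTRL} from the Gibbs formula and one telescoping estimate for products of i.i.d.\ matrices. Lemma~\ref{lem:mgr} requires neither rank-one samples nor an invertible mean, so it also applies to other uses of MGR.

\appendix
\section{Details on Small Values of $\beta_1$}\label{app}
This appendix is not used in the proof. Section~3 of \citet{KI23} displays the value $\beta_1=C_\ell\CX\sqrt{\log(KdT)/\log K}$, which their corollaries replace by $\beta^\star$. We show that \eqref{eq:KI} fails at the displayed value as $K\to\infty$, with or without the cap on $\gamma_t$.

Take $d=1$, $X_t\equiv1$, no noise, $\CX=C_\ell=1$ and $T=K^8$. Then $\delta=1/2$, $\lambda_{\min}=1$, $\beta_1=3$, $G=8K\log K$ and $J=136K\log K$. Let all losses be $0$ in the first $n=K^4$ rounds. Afterwards, let arm $1$ have loss $0$ and every other arm have loss $1$. We have $\Qb\le n+R_T$, so Definition~\ref{def:sb} holds with $\Delta_*=1$ and $C=n$.

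For $t\le n$ all estimates vanish. Thus $q_t$ and $\pi_t$ are uniform whatever $\gamma_t$ is, and $Z_t=\sqrt{1+t}$. For $t>n$, it follows that
\[
3\sqrt n\le\beta_t\le3\Big(2\sqrt n+\frac{t-n}{\sqrt n}\Big)\le\frac{6t}{\sqrt n}.
\]
For large $K$, the lower bound shows that the cap is inactive after round $n$. By the upper bound, exploration alone costs
\[
R_T\ge\frac12\,\E\sum_{t=n+1}^T\frac{G}{\beta_t}\ge\frac{G\sqrt n}{12}\sum_{t=n+1}^T\frac1t=\Omega\big(K^3\log^2K\big).
\]
However, \eqref{eq:KI} would give $R_T=O\big(K\log^{3/2}K\,\sqrt{K^4+R_T}\big)$, and hence $R_T=O(K^3\log^{3/2}K)$, a contradiction. The same calculation with \eqref{eq:main} gives $R_T=O(K^3\log^2K)$, so \eqref{eq:main} has the right order on this instance.

\end{document}
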